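# The price of not having an oracle in multi-resolution testing with adaptive Pólya trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing fit to a known distribution on a fixed binary partition tree whose splits are even under that distribution. The usual Pólya tree Bayes factors are invariant under the automorphisms of this tree. Let $n^*$ be the sample size needed by the best invariant test when it is tuned with full knowledge of the alternative. We prove that a single adaptive Pólya tree prior, with countably many hidden states, has a Bayes factor that detects every alternative with bounded density ratio from $n^*(\log n^*)^{1/4+o(1)}$ observations. We also prove that no test, Bayesian or otherwise, can lower the exponent $1/4$. No smoothness is assumed. The prior comes from a variational problem, and we make no claim about its computational cost.

*Keywords and phrases:* Pólya tree, hidden Markov tree, Bayes factor, goodness of fit, invariance, instance optimality.

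## 1. Introduction.

The Pólya tree (PT) [6, 10] builds a random distribution by splitting mass down a partition tree. Its pseudo-counts set the amount of shrinkage toward a base distribution $Q_0$. Ma [13] pointed out that the right amounts vary over scales and locations in a way that only an oracle could specify. His adaptive Pólya tree (APT) learns them through hidden Markov states. This raises a quantitative question: how much is lost by learning the multi-resolution structure of a distribution instead of being told it?

We answer this question for the Bayes factor against $Q_0$. On a fixed tree, the default specifications of the PT, the optional PT [18] and the APT are unaffected by exchanging the two subtrees below any region. This remains true for all values of their hyperparameters, and under empirical Bayes. Dyadic chi-square tests and Haar thresholding tests have the same invariance. Our oracle therefore knows the true distribution $P$ and may choose *any* invariant test. In effect it knows every split probability, and lacks only the left–right labels. We write $n^*(P)$ for the sample size it needs.

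**Example 1.** Among the first $K\approx\log_2 n$ levels of the tree, select about $\sqrt K$. Perturb all the splits at the selected levels, so slightly that with $n$ observations the chi-square statistic of each such level shifts by about $K^{-1/4}$ standard deviations. The oracle adds up these statistics and detects the departure. A statistician who does not know the levels needs of order $nK^{1/4}$ observations, as we prove in Section 3.

This example uses only the scales. The oracle also knows how features cluster in location, how those clusters cluster, and so on. Our main result is that all this further knowledge does not change the exponent. There is one APT prior such that, for every $\varepsilon>0$ and every $P$ with $dP/dQ_0\le M$, its Bayes factor rejects $Q_0$ with prescribed error probabilities $\alpha$ once the sample size exceeds
$$C(\varepsilon,M,\alpha)\;n^*(P)\,\bigl(\log 2n^*(P)\bigr)^{1/4+\varepsilon}.$$
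Up to this factor in sample size, the Bayes factor is thus uniformly most powerful among invariant tests, over all such alternatives. Our prior has countably many states, with unequal Beta parameters. It is not the default specification of [13].

Section 2 proves the upper bound (Theorem 2). Its core is Theorem 1, which shows that at the larger sample size no mixture of alternatives visible to the oracle stays close to $Q_0$ in chi-square divergence. Section 3 returns to Example 1 and proves the matching lower bound (Theorem 3).

We end with a discussion of earlier work. Tests based on PT-type priors were developed in [3, 14, 2]. The adaptation theory of [5, 12] concerns estimation over smoothness classes. For testing in white noise over a scale of smoothness classes, adaptation costs a factor $\sqrt{\log\log n}$ in sample size [17].

Competition at each alternative with a test that knows it up to a symmetry was studied in [1]. The closest work is that of Blanc, Canonne and Waingarten [4]. On a finite set they obtain a polylogarithmic factor, with an efficient test and no boundedness assumption, against an oracle that knows $P$ up to an arbitrary permutation. They also ask about problems with smaller symmetry groups. Our oracle is stronger than theirs, because it retains the geometry of the tree, and we determine the exponent of its advantage.

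We borrow several tools. These are Ingster's mixture method [9], reverse hypercontractivity [15] combined with a bounded change of measure as in [11], Maurey's sampling argument [16], and an iteration inequality of the kind used for nonlinear equations in [8]. Invariant polynomials on trees are used for a different testing problem in [7].

## 2. Method.

### 2.1. Invariant tests and the oracle.

Identify each observation with its path down the partition tree. Then $\Omega=\{0,1\}^{\mathbb N}$, a region $A$ is a finite word of length $|A|$, and $Q_0(A)=2^{-|A|}$. The children of $A$ are $A0$ and $A1$, and $D_i(A)$ is the set of its descendants $i$ levels below. A test $\varphi:\Omega^n\to[0,1]$ is *invariant* if $\varphi(gx_1,\dots,gx_n)=\varphi(x_1,\dots,x_n)$ for every automorphism $g$ of the rooted tree. Observations are always i.i.d.

**Definition 1** (Oracle sample size). The number $n^*(P)$ is the least $n$ for which some invariant test has $E_{Q_0}\varphi\le1/4$ and $E_P\varphi\ge3/4$.

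In an APT [13], each region draws a state given the state of its parent, using a transition matrix that may depend on the region. In the stopping state, mass is spread according to $Q_0$. In any other state it is split by a Beta variable whose parameters depend on the region and the state. We allow countably many states. A countable mixture of APTs is then an APT, with the initial state selecting the component. The Bayes factor of a prior $\Pi$ is
$$\mathrm{BF}_m=\int\prod_{i=1}^m\frac{dQ}{dQ_0}(X_i)\,\Pi(dQ).$$

Let $\mathcal H_K$ be the compact set of functions $h$ such that $1+h$ is a $Q_0$-density that is constant on the regions of level $K$. Use the inner product of $L^2(Q_0)$. The *energy* of a probability measure $\pi$ on $\mathcal H_K$ is
$$\mathcal E_\pi(a)=\iint e^{a\langle h,h'\rangle}\,\pi(dh)\,\pi(dh').$$
It is a power series in $a$ with nonnegative coefficients and constant term 1. Let $\pi_h$ be the law of $gh$, where $g$ is a uniform automorphism of the depth-$K$ tree. Put
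$$\mathcal G(h,a)=\mathcal E_{\pi_h}(a)=E_g\,e^{a\langle h,gh\rangle}.$$

**Lemma 1.** *Suppose $n^*(P)\le2^j$ and $K=2j+1$. If $1+h$ is the level-$K$ histogram of $P$, then $\mathcal G(h,4n^*(P))\ge2$.*

**Proof.** Let $\varphi$ be the oracle's test, with $n=n^*(P)$. When the observations lie in distinct level-$K$ regions, invariance implies that $\varphi$ depends only on those regions. Modify $\varphi$ to reject in all other cases. This adds at most $\binom n22^{-K}\le1/4$ to its size.

The modified test is invariant. Hence the mixture over $\pi_h$ is at total variation distance at least $1/4$ from $Q_0^n$, and its chi-square divergence is at least $1/4$. Therefore
$$5/4\le E_g(1+\langle h,gh\rangle)^n\le\mathcal G(h,n).$$
Convexity in the second argument finishes the proof. □

### 2.2. From energy to power by shrinkage.

**Lemma 2.** *Let $h\in\mathcal H_K$ satisfy $1+h\le M$, and suppose that for some $a>0$*
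$$\mathcal E_\pi(a)\le2\le\int e^{a\langle h,h'\rangle}\pi(dh').$$
*Let $\rho>0$ and $\beta=\rho m/a$ satisfy $\beta\ge18$ and $4M\rho\beta\le1$. Put $Z=\int\prod_{i\le m}(1+\rho h'(X_i))\,\pi(dh')$. If $P$ has level-$K$ histogram $1+h$, then*
$$P(Z\le z)\le3z\,(2/3)^{\beta/2-9}\qquad\text{for all }z>0.$$

**Proof.** We may assume that $P$ has density $1+h$. Let $T$ be the Markov operator that independently redraws each observation from $P$ with probability $1/2$. For nonnegative $F,G$ we have the reverse hypercontractive inequality
$$E_P[F\,TG]\ge(E_P\sqrt F)^2(E_P\sqrt G)^2.$$
To check it for $m=1$, normalize $\sqrt F$ and $\sqrt G$ to have mean 1, and let $c$ be the product of their standard deviations. Then $E[FG]\ge(E\sqrt{FG})^2\ge1-2c$ and $EF\,EG\ge1+2c$. Average these two bounds. The case of general $m$ follows by conditioning on one coordinate at a time.

Taking $F=1\{TG\le z\}$ and using Hölder's inequality gives
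$$P(TG\le z)\le z\,E_PG^2/(E_PG)^3.\tag{2.1}$$

Write $o(h')=\langle h,h'\rangle=E_Ph'\le M-1$. There is a $v\ge\log(3/2)$ for which $\Gamma=\{h':a\,o(h')\ge v\}$ has $\pi(\Gamma)\ge e^{-3v}$. Otherwise we would have
$$\int e^{ao}\,d\pi\le\frac32+\int_{\log(3/2)}^\infty e^{-2v}\,dv<2.$$
Set
$$G=\int_\Gamma\prod_{i\le m}\Bigl(1+2\rho\,\frac{h'(X_i)-o(h')}{1+\rho\,o(h')}\Bigr)\pi(dh').$$
The factors are nonnegative, since $\rho(M+1)\le1$. We have $E_PG=\pi(\Gamma)$. Since $\rho v/a\le1$,
$$Z\ge(1+\rho v/a)^m\,TG\ge e^{\beta v/2}\,TG.$$

The map $h'\mapsto h'-E_Ph'$ from $L^2(Q_0)$ to $L^2(P)$ has norm at most $\sqrt M$. Expanding the product in $G$ into orthogonal terms therefore yields
$$E_PG^2\le\sum_{d=0}^m\binom md(4M\rho^2)^d\,\Bigl\|\int_\Gamma\Bigl(\frac{h'}{1+\rho\,o(h')}\Bigr)^{\otimes d}d\pi\Bigr\|_{L^2(Q_0^d)}^2
\le\iint e^{4M\rho^2m\langle h',h''\rangle_+}\,d\pi\,d\pi.$$
As $4M\rho^2m\le a$, this is at most $1+\mathcal E_\pi(a)\le3$. By (2.1), $P(Z\le z)\le3ze^{-(\beta/2-9)v}$. □

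### 2.3. Polynomial summaries of a region.

In this subsection and the next, $\theta=(\theta_A)_{|A|<K}$ is an arbitrary real vector. Automorphisms act on it as they act on Haar coefficients. Thus an exchange at $A$ swaps the two subtrees and changes the sign of $\theta_A$.

Fix $0<\varepsilon\le1/4$, and choose a positive integer $\ell_0$ with $\varepsilon2^{\ell_0}\ge\ell_0+7$. Put
$$R=K^{1/4+\varepsilon},\qquad\eta=K^{-\varepsilon},\qquad t=2^{\ell_0},\qquad p=2K^{\ell_0+1},\qquad s=\lceil(2t+1)\log_2p\rceil.$$
Constants $C$ depend only on $\varepsilon$, and $K$ is large in terms of $\varepsilon$. Note that $s=O(\log K)$, so $s\eta\to0$. Euclidean norms of vectors, matrices and tensors are written $|\cdot|$.

For a power series $F=\sum_\alpha c_\alpha\theta^\alpha$, define the Fock norms
$$\|F\|_R^2=\sum_\alpha\alpha!\,R^{-|\alpha|}c_\alpha^2,\qquad\|F\|=\|F\|_1.$$
By the Cauchy–Schwarz inequality, every compactly supported probability measure $\pi$ satisfies
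$$\Bigl(\int F\,d\pi\Bigr)^2\le\|F\|_R^2\iint e^{R\langle\theta,\theta'\rangle}\,d\pi\,d\pi.\tag{2.2}$$
Our goal is a series of small norm that is at least 1 at every alternative visible to the oracle.

We record some properties of these norms. Setting variables to zero is an orthogonal projection. Series in disjoint sets of variables have multiplicative norms, and they are orthogonal if they have no constant terms. If $F=\langle S,\theta^{\otimes d}\rangle$, then $\|F\|_R=R^{-d/2}\|F\|$ and $\|F\|^2\le d!\,|S|^2$, with equality for symmetric $S$.

Now let $F$ and the entries of a vector $v$ be homogeneous of degree $d$, with $\|\langle v,w\rangle\|\le\sigma|w|$ for all $w$. The last property and the bound $(ad)!\le a^{ad}(d!)^a$ give
$$\|F^a\|^2\le a^{ad}\|F\|^{2a},\qquad\|v^\top Wv\|\le2^d\sigma^2|W|\tag{2.3}$$
for every positive integer $a$ and every matrix $W$.

Let $e_0,\dots,e_{K-1}$ be the standard basis of $\mathbb R^K$. Define $v_0(A)=\theta_A$ and, for $1\le\ell\le\ell_0$,
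$$v_\ell(A)=\sum_i2^{-i/2}\,e_i\otimes\sum_{B\in D_i(A)}v_{\ell-1}(B)\otimes v_{\ell-1}(B).\tag{2.4}$$
The sum is over $0\le i<K$ when $\ell=1$, and over $s\le i<K$ when $\ell\ge2$. All these vectors are zero for $|A|\ge K$. The vector $v_\ell(A)$ has dimension $K^{2^\ell-1}$ and is homogeneous of degree $2^\ell$. Thus $v_1$ lists the normalized sums of squares by level, $v_2$ records how they cluster in location, and so on.

**Lemma 3.** *For every region $A$ and unit vector $w$, we have $\|\langle v_\ell(A),w\rangle\|\le C$ for $\ell\le\ell_0$. Moreover $\|\langle v_{\ell_0}(A),w\rangle^p\|\le(C\sqrt p)^p$.*

**Proof.** The first bound holds for $\ell=0$ with constant 1. Suppose it holds for $\ell$ with constant $\sigma$, and let $d=2^\ell$. Writing $w=\sum_ie_i\otimes W_i$, we have $\langle v_{\ell+1}(A),w\rangle=\sum_iG_i$, where
$$G_i=2^{-i/2}\sum_{B\in D_i(A)}v_\ell(B)^\top W_i\,v_\ell(B).$$

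Restrict a linear functional of $v_\ell(B)$ to the variables in the subtree of some $B'\in D_k(B)$. These $2^k$ restrictions are mutually orthogonal projections, and they have equal norms by symmetry. So restriction replaces $\sigma^2$ by $2^{-k}\sigma^2$.

In the inner product of $G_i$ and $G_{i+k}$, only the $2^{i+k}$ nested pairs $B'\subseteq B$ contribute. By (2.3),
$$|\langle G_i,G_{i+k}\rangle|\le2^{-i-k/2}\cdot2^{i+k}\cdot2^{-k}\,4^d\sigma^4|W_i||W_{i+k}|=2^{-k/2}\,4^d\sigma^4|W_i||W_{i+k}|.$$
Summing gives $\|\sum_iG_i\|^2\le6\cdot4^d\sigma^4$, which proves the first bound.

For the second, put $N=2^s$. By (2.4), $F=\langle v_{\ell_0}(A),w\rangle$ has the form $N^{-1/2}\sum_{B\in D_s(A)}F_B$. Here the $F_B$ involve disjoint variables, have degree $t$, and have norm $\|F\|$. Orthogonality and (2.3) give
$$\|F^p\|^2\le p!\,\|F\|^{2p}\sum_{|\alpha|=p}N^{-p}\frac{p!}{\alpha!}\prod_{B:\,\alpha_B\ge1}p^{2t(\alpha_B-1)}.$$
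Throw $p$ balls independently and uniformly into $N$ boxes, and let $J$ count the balls that land in an occupied box. The sum above equals $E\,p^{2tJ}$, which is at most $(1+p^{2t+1}/N)^p\le2^p$. □

The next lemma is the source of the exponent $1/4$. Although $v_\ell$ has dimension $K^{2^\ell-1}$, it is represented efficiently by a dictionary whose log-cardinality is only about $K^\ell$.

**Lemma 4.** *For $\ell\le\ell_0$ there are a set $\mathcal D_\ell$ of unit vectors and a positive definite matrix $W_\ell$, neither depending on $\theta$ or $A$, with*
$$\log\#\mathcal D_\ell\le CK^\ell\log K,\qquad|W_\ell|\le2K^{(2^\ell-1)/2},$$
*such that $v_\ell(A)$ is a nonnegative combination of elements of $\mathcal D_\ell$ with total weight at most*
$$\Lambda_\ell(A)=\bigl(v_\ell(A)^\top W_\ell\,v_\ell(A)\bigr)^{1/2}.$$

**Proof.** Start from $\mathcal D_0=\{\pm1\}$ and $W_0=1$. By induction and (2.4), $v_\ell(A)$ is a nonnegative combination of the unit vectors $e_i\otimes u\otimes u'$ with $u,u'\in\mathcal D_{\ell-1}$. Its total weight $b$ is at most $\langle v_\ell(A),w\rangle$, where $w=\sum_{i<K}e_i\otimes W_{\ell-1}$. We may assume $b>0$.

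Sample $K$ of these vectors independently in proportion to their weights, and let $\hat v$ be $b$ times their average. Then $E\hat v=v_\ell(A)$ and $E|\hat v|^2\le|v_\ell(A)|^2+b^2/K$.

Let $\mathcal D_\ell$ consist of all normalized nonzero sums of $K$ vectors of the form $e_i\otimes u\otimes u'$, and put $W_\ell=I+ww^\top/K$. The identity $v_\ell(A)=E\hat v$ is then a representation with weight $E|\hat v|\le\Lambda_\ell(A)$. The two bounds follow by induction from
$$\#\mathcal D_\ell\le\bigl(K(\#\mathcal D_{\ell-1})^2\bigr)^K,\qquad|W_\ell|\le K^{(2^\ell-1)/2}+|W_{\ell-1}|^2.\qquad\square$$

**Definition 2.** A region $A$ is *flagged* if at least one of the following holds:
$$\theta_A^2>\eta,\qquad|v_1(A)|^2>12^{-\ell_0}\eta,\qquad|v_{\ell_0}(A)|^2>K^{-2}.$$

**Lemma 5.** *For each $A$ there is a polynomial $\Psi_A$ in the variables of its subtree, without constant term, such that $\Psi_A(\theta)\ge1\{A\text{ is flagged}\}$ for all $\theta$ and $\|\Psi_A\|_R\le CK^{-5}$.*

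**Proof.** With $\nu=\lceil5/\varepsilon\rceil$, put
$$\Psi_A=\Bigl(\frac{\theta_A^2}\eta\Bigr)^\nu+\Bigl(\frac{12^{\ell_0}|v_1(A)|^2}\eta\Bigr)^\nu+\Bigl(\frac{\Lambda_{\ell_0}(A)^2}{K^{t/4}}\Bigr)^\nu+\sum_{u\in\mathcal D_{\ell_0}}\bigl(K^{t/8+2}\langle v_{\ell_0}(A),u\rangle\bigr)^p.$$
All terms are nonnegative, as $p$ is even. Lemma 4 gives $|v_{\ell_0}|^2\le\Lambda_{\ell_0}\max_u|\langle v_{\ell_0},u\rangle|$. Hence some term is at least 1 when $A$ is flagged.

By (2.3) and Lemmas 3 and 4, the first three bases have $\|\cdot\|_R$-norms at most
$$\frac C{R\eta},\qquad\frac{C\sqrt K}{R^2\eta},\qquad\frac{CK^{t/4}}{R^t}.$$
Each is at most $CK^{-\varepsilon}$, so the $\nu$th powers have norm at most $CK^{-5}$. Each summand of the last term has norm at most $(C\sqrt p\,K^{2-\varepsilon t/2})^p\le(C/K)^p$, and there are at most $e^p$ summands. □

### 2.4. A recursion for the oracle's energy.

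A *kernel* is a symmetric function on pairs of regions of equal level. Products and inequalities of kernels are entrywise. A kernel is *doubly nonnegative* if on each level it is positive semidefinite and has nonnegative entries. Sums, products and the operator
$$(Lf)(A,A')=\frac12\sum_{a,a'\in\{0,1\}}f(Aa,A'a')$$
all preserve this property. Apart from $\Phi$ and indicator kernels, the kernels below are zero from level $K$ onward.

Define $q_0(A,A')=\theta_A\theta_{A'}$, and
$$q_1=\sum_{i\ge0}L^i(q_0^2),\qquad q_{\ell+1}=\sum_{i\ge s}L^i(\chi q_\ell^2)\quad(1\le\ell<\ell_0).$$
Here $\chi(A,A')$ indicates that both regions are *quiet*. A region $A$ is quiet if
$$\theta_A^2\le\eta,\qquad q_\ell(A,A)\le\eta\quad(1\le\ell<\ell_0),\qquad q_{\ell_0}(A,A)\le K^{-2},$$
and it is *loud* otherwise. Since $s\ge1$, these definitions can be made from the bottom of the tree upward.

For $\ell\ge1$, the kernel $q_\ell$ is doubly nonnegative and satisfies
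$$Lq_\ell\le q_\ell,\qquad\chi q_\ell\le\eta,\qquad q_\ell(A,A')\le\langle v_\ell(A),v_\ell(A')\rangle.\tag{2.5}$$
The second inequality is Cauchy–Schwarz, and the third follows by induction from (2.4).

**Lemma 6.** *(i) Every loud region is flagged.*

*(ii) There is a doubly nonnegative kernel $U$ with $U-LU\ge12\chi(q_0^2+U^2)$ and with $U(A,A)\le C\eta$ for quiet $A$.*

**Proof.** Put $H_\ell=\sum_{i\ge0}L^i(\chi q_\ell^2)$ and $q_{\ell_0+1}=0$. Then
$$q_{\ell+1}\le H_\ell\le q_{\ell+1}+s\eta\,q_\ell\qquad(1\le\ell\le\ell_0).\tag{2.6}$$
For $\ell<\ell_0$ this follows from (2.5). For $\ell=\ell_0$, the sum has at most $K$ nonzero terms, each at most $K^{-2}q_{\ell_0}$.

(i) Fix $1\le\ell\le\ell_0-2$, and write $H=H_\ell$ and $J=H^3/q_\ell^2$. Where $q_\ell=0$, also $H=0$ by (2.5), and we set $J=0$. Hölder's inequality and $Lq_\ell\le q_\ell$ give $(LH)^3\le q_\ell^2\,LJ$. Also
$$H^3-(LH)^3\le3H^2(H-LH)=3\chi H^2q_\ell^2.$$
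Hence $J\le LJ+3\chi H^2$. Iterating this and applying (2.6), we obtain
$$J\le3\sum_{i\ge0}L^i(\chi H^2)\le6H_{\ell+1}+6s^2\eta^2H\le6q_{\ell+2}+12s\eta H.$$

Suppose that $q_{\ell+1}>12q_\ell$ at $(A,A)$. At this pair $J>144H$, and so $q_{\ell+2}\ge J/12>12q_{\ell+1}$. Thus, once the sequence $q_\ell(A,A)$ grows by a factor exceeding 12, it keeps doing so up to $\ell_0$. It follows that
$$\max_{1\le\ell\le\ell_0}q_\ell(A,A)\le\max\{12^{\ell_0}q_1(A,A),\ q_{\ell_0}(A,A)\}.$$
By (2.5), a region that is not flagged is therefore quiet.

(ii) Set $\lambda_1=12$, $\lambda_{\ell+1}=48\ell_0\lambda_\ell^2$, and $U=\lambda_1q_1+\sum_{\ell=1}^{\ell_0}\lambda_{\ell+1}H_\ell$. By (2.6), $U\le2\sum_{\ell=1}^{\ell_0}\lambda_\ell q_\ell$ for large $K$. This gives the bound at quiet regions. With Cauchy–Schwarz it also gives
$$U-LU=12q_0^2+48\ell_0\,\chi\sum_{\ell=1}^{\ell_0}\lambda_\ell^2q_\ell^2\ge12\chi(q_0^2+U^2).\qquad\square$$

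Let $\theta^A$ be the restriction of $\theta$ to the subtree of $A$. Identifying subtrees of equal height, define
$$\Phi(A,A')=E_g\exp\langle\theta^A,g\theta^{A'}\rangle,$$
where $g$ is a uniform automorphism of the subtree. Flagged regions may occur even when the oracle detects nothing. The next lemma bounds their combined effect by a scalar recursion.

**Lemma 7.** *There are numbers $f_A\ge0$, depending on $\theta$ and zero at level $K$, such that for an absolute constant $C_0$,*
$$f_A\le\frac{f_{A0}+f_{A1}}{\sqrt2}+C_0\Bigl[f_{A0}f_{A1}+1\{A\text{ flagged}\}+1\{\theta_A^2>\eta\}\,e^{\theta_A^2}(1+f_{A0})(1+f_{A1})\Bigr],\tag{2.7}$$
*and such that $\Phi(\Omega,\Omega)\ge2$ implies $f_\Omega\ge1$.*

**Proof.** *Step 1: the exact recursion.* Condition on whether $g$ exchanges the two children. With $z=\theta_A\theta_{A'}$,
$$\Phi(A,A')=\tfrac12e^z\,\Phi(A0,A'0)\Phi(A1,A'1)+\tfrac12e^{-z}\,\Phi(A0,A'1)\Phi(A1,A'0).\tag{2.8}$$
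Put $x=\Phi-1$ and $\Delta=x-Lx$. Jensen's inequality gives $x\ge0$.

Both $x$ and $\Delta$ are positive semidefinite. Indeed, for a standard Gaussian vector $\xi$ on the subtree, $x$ is the Gram kernel of the centered variables
$$\zeta_A=E_g\exp\bigl(\langle g\theta^A,\xi\rangle-|\theta^A|^2/2\bigr)-1.$$
The conditional mean of $\zeta_A$ given the coordinates of either child subtree is $(\zeta_{A0}+\zeta_{A1})/2$, evaluated at those coordinates. The sum of these two conditional means is an orthogonal projection of $\zeta_A$, and its Gram kernel is $Lx$. So $\Delta$ is the Gram kernel of the residuals.

Let $r_A=x(A,A)^{1/2}$ and $d_A=\Delta(A,A)^{1/2}$. Expanding (2.8) shows that, when $|z|\le1$,
$$\Delta\le z^2+2|z|\,Lx+\tfrac e2(Lx)^2\le3\bigl(q_0^2+(Lx)^2\bigr).\tag{2.9}$$
On the diagonal, the bounds $e^{-z}\le1$ and $x(A0,A1)\le r_{A0}r_{A1}$ give
$$r_A\le\frac{r_{A0}+r_{A1}}{\sqrt2}+d_A,\qquad d_A\le r_{A0}r_{A1}+(e^{\theta_A^2}-1)^{1/2}(1+r_{A0})(1+r_{A1}).\tag{2.10}$$

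*Step 2: a majorant.* Starting from $y=0$ at level $K$, put $\bar y_A=(y_{A0}+y_{A1})/\sqrt2$. Call $A$ *cold* if it is quiet and $\bar y_A\le1/40$, and *hot* otherwise. Define
$$y_A=\begin{cases}\bar y_A+4\bar y_A^2,&A\text{ cold},\\ \bar y_A+2d_A+1\{A\text{ loud}\},&A\text{ hot}.\end{cases}$$

Write $F\preceq G$ if $G-F$ is the sum of a positive semidefinite kernel and an entrywise nonnegative one. This order implies the usual order on the diagonal. It is preserved by $L$ and by multiplication by a doubly nonnegative kernel. Since $G^2-F^2=(G-F)(G+F)$, it is also preserved by squaring when $F$ and $G$ are doubly nonnegative.

We show, from the bottom level upward, that
$$x\preceq U+y\otimes y.\tag{2.11}$$
The induction hypothesis gives $Lx\preceq LU+\bar y\otimes\bar y$. Since $LU\le U$, it follows that $(Lx)^2\preceq2U^2+2\,\bar y^2\otimes\bar y^2$.

Let $\kappa$ indicate the pairs of cold regions, and let $\kappa'$ indicate the pairs of hot regions. The kernel $2\kappa\Delta+2\kappa'\Delta-\Delta$ is obtained from $\Delta$ by changing the signs of the hot rows and columns, so it is positive semidefinite. Using (2.9) on the cold pairs and Cauchy–Schwarz on the hot pairs, we get
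$$x=Lx+\Delta\preceq\bigl[LU+12\kappa(q_0^2+U^2)\bigr]+\bigl[\bar y\otimes\bar y+12\kappa\,\bar y^2\otimes\bar y^2+2\kappa'\,d\otimes d\bigr].$$
The first bracket is at most $U$ by Lemma 6(ii), and the second is at most $y\otimes y$. This proves (2.11).

Consequently $r_A\le\delta+y_A$ for all $A$, where $\delta=C\sqrt\eta$. For quiet $A$ this follows from (2.11). For loud $A$ it follows by induction from (2.10), because $\sqrt2\,\delta\le1$.

*Step 3: a change of variable.* Put $f_A=y_A+100y_A^2$. If $\Phi(\Omega,\Omega)\ge2$, then $y_\Omega\ge1-\delta$, and so $f_\Omega\ge1$. It remains to prove (2.7). We abbreviate $y_{A0},y_{A1},\bar y_A$ to $y_0,y_1,\bar y$.

If $\theta_A^2>\eta$, then (2.10) bounds $y_A$ by an absolute constant times $e^{\theta_A^2/2}(1+y_0)(1+y_1)$. This gives (2.7).

If $\theta_A^2\le\eta$, then (2.10) gives $2d_A\le C\sqrt\eta\,(1+\bar y)+4y_0y_1$. The first term is at most $\bar y/10$ when $\bar y>1/40$, and at most 1 otherwise. A hot region with $\bar y\le1/40$ is loud. So in every case $y_A\le a+b$, where
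$$a=\bar y+\min(4\bar y^2,\ \bar y/10),\qquad b=4y_0y_1+2\cdot1\{A\text{ loud}\}.$$
Using $(a+b)^2\le1.1a^2+11b^2$, we obtain
$$f_A\le\bar y+138\bar y^2+b+1100b^2.$$
On the other hand,
$$(f_{A0}+f_{A1})/\sqrt2=\bar y+100\sqrt2\,(\bar y^2-y_0y_1).$$
Now $138<100\sqrt2$ and $y_0y_1+y_0^2y_1^2\le f_{A0}f_{A1}$. Together with Lemma 6(i), these facts give (2.7). □

**Theorem 1** (Energy of mixtures). *For $0<\varepsilon\le1/4$ there is a $K_0(\varepsilon)$ with the following property. If $K\ge K_0(\varepsilon)$, $n>0$, and $\pi$ is a probability measure on $\{h\in\mathcal H_K:\mathcal G(h,n)\ge2\}$, then $\mathcal E_\pi(nK^{1/4+\varepsilon})\ge2$.*

**Proof.** Let $\omega(z)=(z^2/\eta)^{20}e^{z^2}$. For $R\ge4$,
$$\|\omega\|_R\le(R\eta)^{-20}\,\|z^{40}e^{z^2/4}\|\le CK^{-5}.$$
Define power series by $Y_A=0$ at level $K$ and
$$Y_A=\frac{Y_{A0}+Y_{A1}}{\sqrt2}+C_0\bigl[Y_{A0}Y_{A1}+\Psi_A+\omega(\theta_A)(1+Y_{A0})(1+Y_{A1})\bigr].$$
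By Lemmas 5 and 7, $Y_A(\theta)\ge f_A$ for all $\theta$.

The series $Y_{A0}$, $Y_{A1}$ and $\omega(\theta_A)$ involve disjoint variables and have no constant terms. Therefore $N_j=\max_{|A|=j}\|Y_A\|_R$ satisfies
$$N_j\le N_{j+1}+C_0N_{j+1}^2+CK^{-5}(1+N_{j+1})^2.$$
Induction gives $N_j\le(K-j)K^{-4}$. In particular $\|Y_\Omega\|_R\le K^{-3}$.

Finally, let $\theta$ be $\sqrt n$ times the vector of Haar coefficients of $h$. Then $\Phi(\Omega,\Omega)=\mathcal G(h,n)$, so $Y_\Omega\ge1$ on the support of $\pi$. Inequality (2.2) gives $\mathcal E_\pi(nR)\ge K^6$. □

### 2.5. A universal adaptive Pólya tree.

We can now prove the main result.

**Theorem 2** (One Bayes factor for all bounded alternatives). *There is an APT prior with countably many states, invariant under tree automorphisms, with the following property. For all $\varepsilon>0$, $M\ge1$ and $0<\alpha<1$ there is a constant $C$ such that*
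$$Q_0\Bigl(\sup_m\mathrm{BF}_m>1/\alpha\Bigr)\le\alpha,\qquad P(\mathrm{BF}_m>1/\alpha)\ge1-\alpha$$
*for every $P$ with $dP/dQ_0\le M$ and every $m\ge C\,n^*(P)\bigl(\log2n^*(P)\bigr)^{1/4+\varepsilon}$.*

**Proof.** We construct one component for each pair of integers $k\ge4$ and $j\ge1$. Put
$$K=2j+1,\qquad n=2^jK^{-1/4-4/k},\qquad\mathcal C=\{h\in\mathcal H_K:\mathcal G(h,n)\ge2\}.$$
Discard the pair if $K<K_0(1/k)$ or if the compact set $\mathcal C$ is empty.

The minimum of $\mathcal E_\pi(a)$ over probability measures on $\mathcal C$ is continuous in $a$ and equals 1 at $a=0$. By Theorem 1, it equals 2 at some $a\le2^jK^{-3/k}$. Let $\pi$ be a minimizer at this $a$. Since the energy is convex in $\pi$, we may take $\pi$ invariant. Differentiating the energy in the direction of a point mass shows that
$$\int e^{a\langle h,h'\rangle}\pi(dh')\ge2\qquad\text{for all }h\in\mathcal C.\tag{2.12}$$
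Set $\rho=K^{1/k}a/2^j\le K^{-2/k}$, and let $Z$ be as in Lemma 2.

For $m<2^{j+1}$, the statistic $Z$ depends on finitely many moments of $\pi$. By Carathéodory's theorem, it is unchanged if $\pi$ is replaced by a suitable finite mixture of orbit laws $\pi_{h'}$.

We realize each orbit by hidden states. Let $P'$ have the positive density $1+\rho h'$. The state of a region $A$ with $|A|<K$ is a pair $(B,\xi)$, where $B$ is a region of the same level and $\xi$ is a fair bit. At the root, $B=\Omega$. The children $A0$ and $A1$ receive $B\xi$ and $B(1-\xi)$ respectively, with fresh independent bits. The fraction of mass given to $A0$ has the law
$$\mathrm{Beta}\bigl(c\,P'(B\xi\mid B),\ c\,P'(B(1-\xi)\mid B)\bigr),$$
and the process stops at level $K$.

This is an invariant APT with finitely many states. As $c\to\infty$ it converges to the law of $gP'$. There are finitely many level-$K$ data sets of size below $2^{j+1}$, and $Z$ is positive on each. So for large $c$, the finite mixture of these APTs has Bayes factor at least $Z/2$ on all of them. This mixture is the component $(k,j)$.

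Let $\Pi$ be the mixture of all components, with weights proportional to $(kj)^{-2}$. After normalization each weight is at least $(kj)^{-2}$. Under $Q_0$ the Bayes factor is a nonnegative martingale with mean 1, so Ville's inequality gives the first claim.

For the second, fix $k\ge\max(4,4/\varepsilon)$, and choose $j$ with $2^j\le m<2^{j+1}$. If $C$ is large, then $j$ is large and $4n^*(P)\le n$. By Lemma 1, the level-$K$ histogram $1+h$ of $P$ has $h\in\mathcal C$.

The quantity $\beta=\rho m/a$ lies in $[K^{1/k},2K^{1/k}]$, and $4M\rho\beta\le8MK^{-1/k}\le1$. By (2.12), Lemma 2 applies and gives
$$P(\mathrm{BF}_m\le1/\alpha)\le P\bigl(Z\le2(kj)^2/\alpha\bigr)\le\frac{6(kj)^2}\alpha\,(2/3)^{K^{1/k}/2-9}.$$
This is at most $\alpha$ when $j$ is large. □

Remark: Take any invariant PT, optional PT or APT on this tree, and tune its hyperparameters and rejection threshold with knowledge of $P$. If it has error probabilities at most $1/4$ with $n$ observations, then $n^*(P)\le n$. Theorem 2 therefore compares one fixed prior with all of these procedures at once, at each bounded alternative.

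## 3. The example and the lower bound.

**Example 1** (Continued). Let $n$ be large, and put $K=\lfloor\log_2n\rfloor$, $r=\lfloor\sqrt K\rfloor$ and $b=10^5$. Let $\psi_A$ be the orthonormal Haar functions. For a set $J\subseteq\{0,\dots,K-1\}$ of size $r$ and signs $\xi_A=\pm1$, define
$$h=\sum_{j\in J}a_j\sum_{|A|=j}\xi_A\psi_A,\qquad a_j^2=\frac{b\,2^{-j/2}}{n\sqrt r}.\tag{3.1}$$
Then $|h|\le\sum_{j<K}a_j2^{j/2}\le6\sqrt b\,n^{-1/4}\le1$. So $1+h$ is a density bounded by 2.

**Theorem 3** (The exponent cannot be lowered). *There is a $c>0$ such that the following holds for all large $n$. Every test of size at most $1/4$ that uses $m\le cn(\log n)^{1/4}$ observations has power less than $3/4$ at some $P$ with $dP/dQ_0\le2$ and $n^*(P)\le n$.*

**Proof.** We first show that each density $1+h$ from (3.1) has $n^*\le n$. We have $E_g\langle h,gh\rangle^2=|E_g(gh\otimes gh)|^2$. In the Haar basis, the matrix on the right has diagonal entries $a_j^2$ at each level $j\in J$. Hence
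$$E_g\langle h,gh\rangle^2\ge\sum_{j\in J}2^ja_j^4=b^2/n^2.$$
Thus $\mathcal G(h,a)\ge1+a^2b^2/(2n^2)$, and $\mathcal G(h,a)=2$ for some $a\le\sqrt2\,n/b$.

Apply Lemma 2 with $\pi=\pi_h$, $M=2$, sample size $n$ and $\rho=60a/n$. Here $\beta=60$ and $4M\rho\beta=28800\,a/n<1$. The invariant test $1\{Z>4\}$ has size at most $1/4$ by Markov's inequality. Its type II error is at most $12(2/3)^{21}<1/4$. So $n^*\le n$.

Now draw $J$ and the signs uniformly, and let $h,h'$ be independent draws. Suppose $m\le n\sqrt r/b$. Averaging over the signs, the chi-square divergence of the mixture from $Q_0^m$ satisfies
$$1+\chi^2\le E\,e^{m\langle h,h'\rangle}\le E\exp\Bigl(\sum_{j\in J\cap J'}\frac{2^jm^2a_j^4}2\Bigr)\le E\,e^{\#(J\cap J')/2}.$$
A fixed set of $i$ levels lies in $J'$ with probability at most $(r/K)^i$. The last expectation is therefore at most
$$\bigl(1+(\sqrt e-1)r/K\bigr)^r\le e^{\sqrt e-1}<2.$$
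The total variation distance is thus less than $1/2$, and the average power of the test is less than $3/4$. □

Theorems 2 and 3 together determine the price of not having the oracle.

**Corollary 1.** *Fix $M\ge2$. Let $m(n)$ be the least sample size at which a single test has size at most $1/4$ and power at least $3/4$ against every $P$ with $dP/dQ_0\le M$ and $n^*(P)\le n$. Then, as $n\to\infty$,*
$$m(n)=n\,(\log n)^{1/4+o(1)}.$$

## 4. Concluding remarks.

For bounded alternatives on a fixed binary tree, knowing the whole multi-resolution structure up to symmetry is worth a factor $(\log n)^{1/4+o(1)}$ in sample size in the worst case. The hidden Markov construction of [13], with countably many states, is rich enough to attain this factor with an ordinary Bayes factor.

The proof also shows where the exponent comes from. Sums of squares by level cost $K^{1/4}$, as in Example 1. Patterns of high degree cost almost the same, by the sampling argument of Lemma 4. Patterns of intermediate degree are controlled by these two through Lemma 6.

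Several questions remain open. Our prior is defined through energy minimizers and may need very many states at a given sample size. We do not know whether a parsimonious specification with a fast recursion attains the same factor. We have not determined the $o(1)$ term, and our results do not cover unbounded densities, composite null hypotheses or randomized partitions.
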